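# Coerciveness of the Natural Residual for Strongly Monotone Second-Order Cone Complementarity Problems: A One-Point Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The Second-Order Cone Complementarity Problem (SOCCP) with a mapping $f:\mathbb R^n\to\mathbb R^n$ can be recast as the minimization of the norm of its natural residual. Hayashi, Yamashita and Fukushima proved by a spectral case analysis that this norm is coercive when $f$ is strongly monotone, and Yamashita and Fukushima obtained a more general result for variational inequalities. We prove the SOCCP theorem in a few lines, by comparing all points of a level set with one fixed point on the axis of the cone. The proof uses no spectral factorization, no compactness and no continuity of $f$, and it places each level set in an explicit ball. The same step gives a short convergence proof for the associated smoothing and regularization method, when $f$ is continuous and monotone and the solution set is nonempty and bounded.

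## 1 Introduction

The subject of this paper is the following second-order cone complementarity problem (SOCCP):

$$\text{Find }(x,y)\in\mathbb R^n\times\mathbb R^n\ \text{ such that }\ x\in\mathcal K,\ \ y\in\mathcal K,\ \ x^Ty=0,\ \ y=f(x). \tag{1.1}$$

Here $f:\mathbb R^n\to\mathbb R^n$ is given, and $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}$ with $n_1+\cdots+n_m=n$ and

$$\mathcal K^{n_i}=\{(z_1,z_2)\in\mathbb R\times\mathbb R^{n_i-1}\mid \|z_2\|\le z_1\}.$$

All norms are Euclidean, and $[w]_+$ denotes the point of $\mathcal K$ nearest to $w$.

One way to solve (1.1) is to minimize the norm of the natural residual,

$$\tilde\Psi_{\rm NR}(x)=\|x-[x-f(x)]_+\|. \tag{1.2}$$

A function is *coercive* if it tends to $+\infty$ as the norm of its argument does, or equivalently if all its level sets are bounded. This property keeps the iterates of a descent method bounded. The main theorem of Hayashi, Yamashita and Fukushima [5, Theorem 3.1] states that, for $\mathcal K=\mathcal K^n$, the function $\tilde\Psi_{\rm NR}$ is coercive whenever $f$ is strongly monotone. For Lipschitz continuous $f$, a classical error bound is available [3, Theorem 2.3.3]. The point of the theorem is that no Lipschitz condition is imposed. Its proof in [5] uses the spectral factorization, five lemmas and a division into five cases.

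The closest other work is that of Yamashita and Fukushima [9]. They show that the natural residual of a variational inequality is level-bounded under *strong coercivity*, a condition weaker than strong monotonicity. Their result contains the theorem above. The shortest argument we know at that level of generality compares $x$ with a point that moves with the residual. It then needs a second step to bound $f$ at all such points.

Our purpose is to give a proof without that second step. The cone $\mathcal K$ contains a ball of any radius $\alpha$, and the center of that ball serves as a comparison point for every $x$ with $\tilde\Psi_{\rm NR}(x)\le\alpha$. A single value of $f$ therefore bounds the whole level set. We also show by an example that any proof covering all closed convex sets must use finite dimensionality, which our proof does not.

The ingredients are standard. Our final estimate is the usual bound $\|x^*-z\|\le\|f(z)\|/\varepsilon$ on the distance from a feasible point $z$ to the solution $x^*$ of a strongly monotone variational inequality (see, e.g., [7, Remark 3.3]), applied to a translated problem. Translation by the residual is a device we recall from the literature on smoothing methods, such as [6]. Comparison with an interior point is familiar from boundedness proofs under strict feasibility, such as [1]. Our contribution is the choice of one comparison point for each level, which we have not seen used for this theorem.

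Section 2 fixes the notation. Section 3 proves the theorem and compares the proof with the general argument. Section 4 treats the smoothing and regularization method of [5], and Section 5 contains closing remarks.

## 2 Preliminaries

### 2.1 Projection and Balls in the Cone

The main proof rests on two elementary facts. The first is the projection inequality

$$(w-[w]_+)^T(v-[w]_+)\le0\qquad\text{for all }w\in\mathbb R^n,\ v\in\mathcal K. \tag{2.1}$$

It holds because $\|w-[w]_+-t(v-[w]_+)\|^2$ attains its minimum over $t\in[0,1]$ at $t=0$.

For the second, let $e\in\mathbb R^n$ be the vector whose blocks are all of the form $(2,0,\dots,0)$. Then

$$\|r\|\le\alpha\ \Longrightarrow\ \alpha e-r\in\mathcal K, \tag{2.2}$$

since each block $(r_1,r_2)$ of $r$ satisfies $\|r_2\|\le\alpha\le2\alpha-r_1$.

### 2.2 Merit Functions

Following [4, 5], we write

$$\Phi_{\rm NR}(x,y)=x-[x-y]_+,\qquad \Psi_{\rm NR}(x,y)=\tfrac12\|\Phi_{\rm NR}(x,y)\|^2+\tfrac12\|f(x)-y\|^2,$$

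so that $\tilde\Psi_{\rm NR}(x)=\|\Phi_{\rm NR}(x,f(x))\|$.

**Definition 2.1** The mapping $f$ is *strongly monotone with modulus* $\varepsilon>0$ if

$$(f(x)-f(z))^T(x-z)\ge\varepsilon\|x-z\|^2\qquad\text{for all }x,z\in\mathbb R^n.$$

It is *monotone* if this inequality holds with $\varepsilon=0$.

## 3 Coerciveness of the Natural Residual

### 3.1 Main Theorem

We first restate (2.1) in terms of the residual.

**Lemma 3.1** *Let $r=\Phi_{\rm NR}(x,y)$. If $z-r\in\mathcal K$, then $y^T(x-z)\le r^T(x-z)$.*

**Proof.** Take $w=x-y$ and $v=z-r$ in (2.1). Since $[w]_+=x-r$, we get $(r-y)^T(z-x)\le0$. ∎

The case $m=1$ of the next theorem is [5, Theorem 3.1], with an explicit bound added.

**Theorem 3.1** *Let $f:\mathbb R^n\to\mathbb R^n$ be strongly monotone with modulus $\varepsilon>0$. Then, for every $\alpha\ge0$,*

$$\tilde\Psi_{\rm NR}(x)\le\alpha\ \Longrightarrow\ \|x-\alpha e\|\le\frac{\alpha+\|f(\alpha e)\|}{\varepsilon}. \tag{3.1}$$

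*In particular, $\tilde\Psi_{\rm NR}$ is coercive.*

**Proof.** Put $z=\alpha e$ and $r=\Phi_{\rm NR}(x,f(x))$, and suppose that $\|r\|\le\alpha$. Then $z-r\in\mathcal K$ by (2.2), and hence

$$\varepsilon\|x-z\|^2\le(f(x)-f(z))^T(x-z)\le(r-f(z))^T(x-z)\le(\alpha+\|f(z)\|)\,\|x-z\|,$$

where the three inequalities come from strong monotonicity, Lemma 3.1 and the Cauchy–Schwarz inequality, respectively. This gives (3.1). ∎

The proof of the main theorem is now complete. The rest of the paper consists of consequences and comparisons.

### 3.2 Two Extensions

The passage to the two-variable merit function follows the idea of [5, Proposition 3.1]. We assume here that $f$ is continuous, which is weaker than the standing differentiability assumption of [5].

**Corollary 3.1** *If $f$ is continuous and strongly monotone, then $\Psi_{\rm NR}$ is coercive.*

**Proof.** Suppose that $\Psi_{\rm NR}(x,y)\le\beta^2/2$ with $\beta\ge0$. Then $\|\Phi_{\rm NR}(x,y)\|\le\beta$ and $\|f(x)-y\|\le\beta$. The projection is nonexpansive, so $\tilde\Psi_{\rm NR}(x)\le2\beta$. By Theorem 3.1, $x$ lies in a closed ball determined by $\beta$. Since $f$ is bounded on that ball and $\|y\|\le\|f(x)\|+\beta$, the vector $y$ is bounded as well. ∎

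In [5, Section 6] it is stated without proof that a blockwise condition, called Property 1 there, can replace strong monotonicity. Our argument covers this condition too. Superscripts denote the blocks corresponding to the factors of $\mathcal K$.

**Proposition 3.1** *Suppose that, for some $\varepsilon>0$,*

$$\max_{1\le i\le m}\,(f^i(x)-f^i(z))^T(x^i-z^i)\ge\varepsilon\|x-z\|^2\qquad\text{for all }x,z\in\mathbb R^n.$$

*Then (3.1) holds for every $\alpha\ge0$. If $f$ is also continuous, then $\Psi_{\rm NR}$ is coercive.*

**Proof.** Take $z$ and $r$ as in the proof of Theorem 3.1. The projection onto $\mathcal K$ acts block by block, so Lemma 3.1 applies to each factor. Therefore

$$\varepsilon\|x-z\|^2\le\max_i\,(r^i-f^i(z))^T(x^i-z^i)\le(\alpha+\|f(z)\|)\,\|x-z\|,$$

which gives (3.1). The proof of Corollary 3.1 uses only (3.1) and continuity, so it applies unchanged. ∎

### 3.3 Comparison with the Argument for General Convex Sets

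Suppose that $\mathcal K$ is replaced by an arbitrary nonempty closed convex set $C$, which is the setting of variational inequalities. One can fix $a\in C$ and use Lemma 3.1 with the moving point $z=a+r$, where $r$ is the residual at $x$. This gives

$$\varepsilon\|x-a-r\|\le\|r\|+\|f(a+r)\|.$$

The right-hand side still depends on $x$. To finish, one must show that $f$ is bounded on the ball $\{a+r\mid\|r\|\le\alpha\}$. This follows from compactness, together with either continuity or the local boundedness theorem for monotone mappings. Theorem 3.1 replaces this analytic step by the inequality behind (2.2).

We claim no novelty for the moving-point argument, and we expect it to be close to the proof in [9], of which we have seen only the abstract. The following example makes the comparison independent of the details of that proof.

**Example 3.1** Let $H$ be a real Hilbert space with orthonormal basis $u_1,v_1,u_2,v_2,\dots$. Let $C$ be the cone of vectors with nonnegative coordinates. The natural residual for $C$ is the coordinatewise minimum of $x$ and $f(x)$. Put $w_k=v_k-u_k/k$ and

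$$f(x)=x+\sum_{k=1}^\infty k^2\big(\max\{0,\langle w_k,x\rangle-1\}\big)^2\,w_k .$$

We have $\|w_k\|\le\sqrt2$, and $\langle w_k,x\rangle\to0$ for each $x$. Hence only finitely many terms are nonzero on any ball of radius $1/2$, and $f$ is continuously differentiable. Each term of the sum is monotone, so $f$ is strongly monotone with modulus 1.

For $x^{(k)}=ku_k+3v_k$, we have $\langle w_k,x^{(k)}\rangle=2$ and $\langle w_j,x^{(k)}\rangle=0$ for $j\ne k$. Thus $f(x^{(k)})=(k^2+3)v_k$, and the natural residual at $x^{(k)}$ is $3v_k$. Its norm is 3, although $\|x^{(k)}\|\to\infty$.

The statement for general closed convex sets is therefore false in Hilbert space, and every proof of it in $\mathbb R^n$ must use finite dimensionality somewhere. The proof of Theorem 3.1 has no such step. It holds word for word for the second-order cone in $\mathbb R\times H$.

## 4 Smoothing and Regularization Methods

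In this section, we show that the coerciveness and convergence theorems in [5, Section 4] also follow from Lemma 3.1.

### 4.1 Smoothed Merit Function

Let $\{\Phi_\mu\}_{\mu\ge0}$ be any family of mappings for which there is a constant $\rho$ with

$$\|\Phi_\mu(x,y)-\Phi_{\rm NR}(x,y)\|\le\rho\mu\qquad\text{for all }x,y\in\mathbb R^n,\ \mu\ge0. \tag{4.1}$$

The Chen–Mangasarian smoothing functions used in [5] satisfy (4.1) by [4, Proposition 5.1], and we need nothing else about them. For $\delta\ge0$, put $f_\delta(x)=f(x)+\delta x$ and

$$\Psi_{\mu,\delta}(x,y)=\tfrac12\|\Phi_\mu(x,y)\|^2+\tfrac12\|f_\delta(x)-y\|^2 .$$

**Corollary 4.1** *Let $\mu,\delta\ge0$ and assume (4.1). If $f_\delta$ is continuous and strongly monotone, then $\Psi_{\mu,\delta}$ is coercive.*

**Proof.** Corollary 3.1 applied to $f_\delta$ shows that $\Psi_{0,\delta}$ is coercive. By (4.1), $\sqrt{2\Psi_{\mu,\delta}}\ge\sqrt{2\Psi_{0,\delta}}-\rho\mu$. ∎

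The case $\delta=0$ gives [5, Theorem 4.1].

### 4.2 Global Convergence

Algorithm 4.1 of [5] chooses positive parameters $\mu_k,\delta_k\to0$ and produces points satisfying

$$\Psi_{\mu_k,\delta_k}(x^{(k)},y^{(k)})\to0. \tag{4.2}$$

Its convergence theorem [5, Theorem 4.2] is proved there from the nonsingularity of a Jacobian and the mountain pass theorem. We instead combine Lemma 3.1 with two classical devices, recession directions (cf. [2]) and Minty's argument [8]. Since $\mathcal K$ is a self-dual cone, every $x\in\mathcal K$ satisfies the standard equivalence

$$y\in\mathcal K,\ x^Ty=0\iff y^T(v-x)\ge0\ \text{ for all }v\in\mathcal K. \tag{4.3}$$

**Theorem 4.1** *Let $f$ be continuous and monotone, and let the solution set of (1.1) be nonempty and bounded. Suppose that (4.1) and (4.2) hold, where $\mu_k,\delta_k\ge0$ tend to 0. Then $\{(x^{(k)},y^{(k)})\}$ is bounded, and all its accumulation points solve (1.1).*

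**Proof.** By (4.1) and (4.2),

$$r^{(k)}:=\Phi_{\rm NR}(x^{(k)},y^{(k)})\to0,\qquad s^{(k)}:=f_{\delta_k}(x^{(k)})-y^{(k)}\to0 .$$

Suppose that $\{x^{(k)}\}$ is unbounded. Passing to a subsequence, we may assume that $\|x^{(k)}\|\to\infty$ and $x^{(k)}/\|x^{(k)}\|\to d$. Then $\|d\|=1$, and $d\in\mathcal K$ because $x^{(k)}-r^{(k)}\in\mathcal K$.

Fix $z\in\operatorname{int}\mathcal K$. For large $k$ we have $z-r^{(k)}\in\mathcal K$, and so

$$f_{\delta_k}(z)^T(x^{(k)}-z)\le(y^{(k)}+s^{(k)})^T(x^{(k)}-z)\le(r^{(k)}+s^{(k)})^T(x^{(k)}-z),$$

where the first inequality is the monotonicity of $f_{\delta_k}$ and the second is Lemma 3.1. Dividing by $\|x^{(k)}\|$ and letting $k\to\infty$ gives $f(z)^Td\le0$. By continuity, this holds for all $z\in\mathcal K$.

Let $(\bar x,f(\bar x))$ solve (1.1), let $t\ge0$, and put $u=\bar x+td\in\mathcal K$. For every $z\in\mathcal K$,

$$f(z)^T(z-u)\ge f(z)^T(z-\bar x)\ge f(\bar x)^T(z-\bar x)\ge0,$$

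by $f(z)^Td\le0$, monotonicity and (4.3), respectively. Take $z=u+\tau(v-u)$ with $v\in\mathcal K$ and $\tau\in(0,1]$. Dividing by $\tau$ and letting $\tau\to0$, we obtain $f(u)^T(v-u)\ge0$. By (4.3), $(u,f(u))$ solves (1.1) for every $t\ge0$. This contradicts the boundedness of the solution set.

Hence $\{x^{(k)}\}$ is bounded, and so is $y^{(k)}=f(x^{(k)})+\delta_kx^{(k)}-s^{(k)}$. Any accumulation point $(x,y)$ satisfies $y=f(x)$ and $\Phi_{\rm NR}(x,y)=0$. Then $x=[x-y]_+\in\mathcal K$, and Lemma 3.1 with $r=0$ gives the right-hand side of (4.3). Thus $(x,y)$ solves (1.1). ∎

Like [5, Theorem 4.2], this theorem concerns a given sequence of iterates. The existence of the iterates is a separate matter, treated in [5, Sections 4.2 and 4.3], and we do not reprove it.

## 5 Final Remarks

We have derived the coerciveness of the natural residual for a strongly monotone SOCCP from one use of the projection inequality and one use of strong monotonicity.

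Apart from closedness and convexity, the only property of $\mathcal K$ used in Theorem 3.1 is (2.2). The proof therefore applies to every closed convex cone with nonempty interior, including the positive semidefinite cone, if $e$ is taken to be the center of a closed unit ball inside the cone. It does not cover arbitrary closed convex sets, so it does not replace [9] for general variational inequalities.

The assumption on $f$ can also be relaxed. Lemma 3.1 shows that $f(x)^T(x-\alpha e)\le\alpha\|x-\alpha e\|$ whenever $\tilde\Psi_{\rm NR}(x)\le\alpha$. Hence $\tilde\Psi_{\rm NR}$ is coercive as soon as, for each fixed $\alpha>0$,

$$\frac{f(x)^T(x-\alpha e)}{\|x-\alpha e\|}\to\infty\qquad\text{as }\|x\|\to\infty .$$

## References

[1] X. D. Chen, D. Sun and J. Sun, Complementarity functions and numerical experiments on some smoothing Newton methods for second-order-cone complementarity problems, *Comput. Optim. Appl.* 25 (2003), 39–56.

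[2] J.-P. Crouzeix, Pseudomonotone variational inequality problems: existence of solutions, *Math. Program.* 78 (1997), 305–314.

[3] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[4] M. Fukushima, Z.-Q. Luo and P. Tseng, Smoothing functions for second-order-cone complementarity problems, *SIAM J. Optim.* 12 (2002), 436–460.

[5] S. Hayashi, N. Yamashita and M. Fukushima, On the coerciveness of merit functions for the second-order cone complementarity problem, manuscript, Kyoto University. (The copy used has no title page; the authors and title are given from memory.)

[6] Z.-H. Huang and T. Ni, Smoothing algorithms for complementarity problems over symmetric cones, *Comput. Optim. Appl.* 45 (2010), 557–579.

[7] P. T. Kha and P. D. Khanh, Variational inequalities governed by strongly pseudomonotone operators, arXiv:1807.11292, 2018.

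[8] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29 (1962), 341–346.

[9] N. Yamashita and M. Fukushima, On the level-boundedness of the natural residual function for variational inequality problems, Technical Report 2002-005, Department of Applied Mathematics and Physics, Kyoto University, 2002.
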